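\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Cost of Constant-Weight Layers\\ in Multistage Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing one has to identify at most $s$ defects among $t$ elements by testing subsets. D'yachkov, Vorobyev, Polyanskii and Shchukin find two defects in four stages with $2\log_2t(1+o(1))$ tests, starting from a concatenated code whose inner code has constant weight. We determine what such a first stage costs. Fix $s\ge2$, and let the first stage consist of $\ell$ layers of length $n$ and of the same constant weight. Whatever the outer code and the later stages are, at least $s\log_2t+(\gamma_s-o(1))\ell-O(1)$ tests are needed in the worst case as $n\to\infty$, where $\gamma_s=-\frac12\log_2\bigl(1-s(2^{1/s}-1)\bigr)$. The constant $\gamma_s$ is best possible, and for $s=2$ it is attained in two stages. With an inner code of non-constant weight we obtain a two-stage strategy for two defects that is computable in time polynomial in $\log t$ and is within one test of the counting bound for all large $t$.
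\end{abstract}

\section{Introduction}

An unknown subset of $[t]=\{1,\dots,t\}$ has at most $s$ elements, called defects. A test selects a subset of $[t]$ and reports whether it contains a defect. A \emph{multistage} strategy performs its tests in batches, and chooses each batch knowing the outcomes of the earlier ones. We allow no errors and count tests in the worst case. Every strategy needs at least $\lceil\log\sum_{i\le s}\binom ti\rceil$ tests. This is the \emph{counting bound}, and for fixed $s$ it equals $s\log t+O(1)$. Here and below $\log$ is the binary logarithm.

\subsection{Previous results}

General background can be found in \cite{DH}. For two defects, one stage requires at least $(2.0008-o(1))\log t$ tests \cite{CS}. For two stages there is a construction with about $2.5\log t$ tests \cite{DS} and an existence result with about $2.44\log t$ tests \cite{DSW}.

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} reached $2\log t(1+o(1))$ tests with an explicit four-stage strategy. They write each element as a $q$-ary word and encode every symbol by a binary word of constant weight. The tests belonging to one symbol form a \emph{layer}. Because the weight is constant, the outcome of a layer shows whether the two defects differ there, and this gives a colouring that separates them. The longer version \cite{DVPS2} finds $s$ defects in $2s-1$ stages with $(2s-1)\log t(1+o(1))$ tests.

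Using random constant-weight codes, Vorobyev proved that $s\log t(1+o(1))$ tests suffice in two stages for $s=2$ \cite{V19} and in five stages for $s=3$ \cite{V20}. These results are not constructive and concern only the main term. Both papers record the counting bound as the only known lower bound for more than one stage.

\subsection{Summary of the results}

We ask how far the strategy of \cite{DVPS} can be improved if its constant-weight layers are kept and everything else may be changed. The answer is given by
$$
\gamma_s\eq-\tfrac12\log\bigl(1-s(2^{1/s}-1)\bigr).
$$
We have $\gamma_2=\log(1+\sqrt2)\approx1.272$ and $\gamma_3\approx1.091$, and $\gamma_s\to0.852\ldots$ as $s\to\infty$.

Notation is fixed in Section~\ref{Pre}. Section~\ref{Low} contains the main result, Theorem~\ref{T1}: a first stage made of long constant-weight layers wastes at least $\gamma_s-o(1)$ tests per layer. The inner code may be any constant-weight code, the outer code is arbitrary, and the rest of the strategy may be fully adaptive. The main difficulty is that an outer code makes the layers dependent.

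Section~\ref{Up} shows that $\gamma_s$ is best possible for every $s\ge2$. It also shows that the strategy of \cite{DVPS}, with optimal parameters, uses
$$
2\log t+(\gamma_2+o(1))\frac{\log t}{\log\log t}
$$
tests.

In Section~\ref{Two} we take $s=2$ and reduce the number of stages to two. A suitable constant-weight inner code of large size $q$ again wastes $\gamma_2+o(1)$ tests per layer. Without the weight restriction the waste drops to $q^{-\Omega(1)}$ per layer, and with the full outer code it cannot be less than $q^{-2}$. For large $t$ this gives a two-stage strategy within one test of the counting bound, computable in time polynomial in $\log t$. The constants in that section are very large, so its results are only asymptotic.

\section{Preliminaries}\label{Pre}

Throughout, $s\ge2$ is fixed. A stage of $N\ge1$ tests is a binary $N\times t$ matrix $X$, or \emph{code}, with one column for each element. Its outcome is the disjunction of the columns of the defects.

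We say that $X$ has \emph{$\ell$ constant-weight layers of length $n$} if $N=n\ell$, the rows are divided into $\ell$ groups of $n$, and every column has the same number $w$ of ones in every group. The columns need not be distinct. Every concatenated code with a constant-weight inner code has this form. For an inner code $D$ of size $q$, let $D^\ell$ be its concatenation with the full outer code $[q]^\ell$. It has $t=q^\ell$ columns. The first stage of \cite{DVPS} is of this kind.

Let $y$ be the disjunction of $s$ columns of $X$, drawn independently and uniformly. Put
$$
K(X)\eq2^N\max_{y_0}\Pr\{y=y_0\}.
$$
Clearly $K(X)\ge1$ and $K(D^\ell)=K(D)^\ell$.

\begin{lemma}\label{count}
A strategy with first stage $X$ uses at least $s\log t+\log K(X)-(s-1)\log s$ tests in the worst case.
\end{lemma}

\begin{proof}
The most likely outcome is produced by $K(X)2^{-N}t^s$ ordered $s$-tuples. A set of size $k\le s$ is the set of entries of at most $s^{s-1}$ tuples: there are $s!$ of them if $k=s$, and at most $s^s/\binom sk$ if $1\le k<s$. So at least $K(X)2^{-N}t^s/s^{s-1}$ sets remain, and the later tests must distinguish them.
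\end{proof}

We shall use the constants
$$
u\eq2^{-1/s},\qquad p\eq1-u,\qquad \beta\eq p/u=2^{1/s}-1,\qquad v\eq1-s\beta .
$$
Since $2=(1+\beta)^s>1+s\beta$, we have $0<v<1$, and $2^{\gamma_s}=v^{-1/2}$. The disjunction of $s$ independent Bernoulli$(p)$ bits is a uniform bit.

\section{Lower bound for constant-weight layers}\label{Low}

\begin{theorem}\label{T1}
For every $s\ge2$ and $\varepsilon>0$ there is $n_0$ such that the following holds for all $t$, all $\ell\ge1$ and all $n\ge n_0$. If $X$ has $\ell$ constant-weight layers of length $n$, then $\log K(X)\ge(\gamma_s-\varepsilon)\ell$. Hence any strategy for at most $s$ defects with first stage $X$ uses at least
$$
s\log t+(\gamma_s-\varepsilon)\ell-(s-1)\log s
$$
tests in the worst case. For arbitrary $n\ge1$, both bounds hold with $\gamma_s-\varepsilon$ replaced by a positive constant depending only on $s$.
\end{theorem}

The case $\ell=1$ is already of interest. Since $\gamma_2>1$, for large $t$ no strategy for two defects that starts with a sufficiently long constant-weight code meets the counting bound.

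The idea of the proof is as follows. The weight of the outcome in a layer has a part that is linear in the $s$ columns, and constant weight freezes this part. What remains should have only a fraction $v$ of the variance of the weight of a uniform word. We show that, unless $K(X)$ is large already, the joint Laplace transform of the $\ell$ weights is essentially bounded by the corresponding Gaussian one, even at complex arguments. A bound for analytic functions then forces a peak in the distribution of the outcome.

\subsection{Notation and first moments}

Let $a$ be a uniformly random column of $X$, and put
$$
x_i\eq(p-a_i)/u\in\{\beta,-1\},\qquad m(S)\eq\E\prod_{i\in S}x_i\quad(S\subset[N]).
$$
The sum of the $x_i$ over a layer is not random. Denote it by $\mu\sqrt n$. Let $x^{1},\dots,x^{s}$ correspond to $s$ independent columns with disjunction $y$. Since $1+x_i=(1-a_i)/u$,
\begin{equation}\label{chi}
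\chi_i\eq1-2y_i=\prod_{r=1}^s(1+x_i^{r})-1 .
\end{equation}
Let $Z_j$ be $n^{-1/2}$ times the sum of the $\chi_i$ over the $j$-th layer. Primes will denote independent copies.

Write $K=K(X)$. We assume for the rest of the section that
\begin{equation}\label{hyp}
K\le v^{-\ell/2},
\end{equation}
since otherwise there is nothing to prove. Implied constants, and the meaning of ``large $n$'', depend only on $s$ and on the parameters $B$ and $\delta$ below. They never depend on $\ell$, $t$, $w$ or $X$.

The relative entropy of $y$ with respect to the uniform distribution is at most $\ln K$. Subadditivity of entropy and Pinsker's inequality give $\sum_i(\E\chi_i)^2\le2\ln K=O(\ell)$. Also $|\E\chi_i|=|(1+\E x_i)^s-1|\ge|\E x_i|$, and $\ell\mu^2\le\sum_i(\E x_i)^2$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{means}
\mu=O(1),\qquad \sum_{i=1}^N\E\chi_i=O(\ell\sqrt n).
\end{equation}

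\subsection{Correlations between columns}

Define
$$
\Psi(\eta)\eq\E\prod_{i=1}^N(1+\eta x_ix_i')=\sum_{S\subset[N]}\eta^{|S|}m(S)^2 .
$$
We need the following case of the General Hypercontractivity Theorem \cite[Ch.~10]{OD}. Consider a product measure on $\{\pm1\}^N$ in which each coordinate takes each value with probability at least $1/3$. Let $\hat f(S)$ be the coefficients of a real function $f$ in the orthonormal product basis. Then
\begin{equation}\label{hc}
\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+3\rho}^2\qquad(0<\rho<1/3).
\end{equation}

\begin{lemma}\label{pair}
Assume \eqref{hyp}. For fixed $B>0$ and large $n$, we have $\Psi(B/\sqrt n)\le e^{O(\ell/\sqrt n)}$.
\end{lemma}

\begin{proof}
Put $\tau\eq2B/\sqrt n$, and let $T\subset[N]$ contain each index independently with probability $\tau$. Define
$$
g(T)\eq\E_x\prod_{i\in T}(1+x_i)\ge0,\qquad M_r\eq\E_T\,g(T)^r .
$$
By \eqref{chi}, $g(T)^s=\E_y\prod_{i\in T}(1+\chi_i)$. Averaging over $T$ gives
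\begin{equation}\label{mom}
M_s=\E\prod_i(1+\tau\chi_i),\qquad
M_{2s}=\E\prod_i\bigl[(1+\tau\chi_i)(1+\tau\chi_i')+\tau(1-\tau)\chi_i\chi_i'\bigr].
\end{equation}
The same formulas with $x$ in place of $\chi$ give $M_1$ and $M_2$.

We first compare $M_{2s}$ with $M_s^2$. By Jensen's inequality and \eqref{means},
$$
\ln M_s\ge\tau\sum_i\E\chi_i-\tau^2N\ge-O(\ell).
$$
Consider the product measure $2^{-N}\prod_i(1+\tau\chi_i)$ on $\{\pm1\}^N$. Its orthonormal basis consists of products of the functions $(\chi_i-\tau)/\sqrt{1-\tau^2}$. Let $f(\chi)\eq2^N\Pr\{\chi\}/M_s$. Under this measure $f$ has mean $1$, and $0\le f\le K/M_s\le e^{O(\ell)}$. Since $\chi_i/(1+\tau\chi_i)=(\chi_i-\tau)/(1-\tau^2)$, formulas \eqref{mom} and \eqref{hc}, with $\rho=\tau/(1+\tau)$, give
$$
\frac{M_{2s}}{M_s^2}=\sum_S\rho^{|S|}\hat f(S)^2\le(\max f)^{6\rho}\le e^{\Delta},
\qquad \Delta=O(\ell/\sqrt n).
$$

Next we pass to lower moments. The function $\Lambda(r)\eq\ln M_r$ is convex, so
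$$
(2s-1)\Lambda(s)\le s\Lambda(1)+(s-1)\Lambda(2s)\le s\Lambda(1)+(s-1)(2\Lambda(s)+\Delta).
$$
Thus $\Lambda(s)/s\le\Lambda(1)+\Delta$. Also $\Lambda(2)/2\le\Lambda(s)/s$, and hence $M_2/M_1^2\le e^{2\Delta}$.

All columns have the same weight, so $\prod_i(1+\tau x_i)$ is constant and equals $M_1$. Consequently, with $\psi(x)\eq x/(1+\tau x)$,
$$
\E\prod_i\bigl(1+\tau(1-\tau)\psi(x_i)\psi(x_i')\bigr)=M_2/M_1^2\le e^{2\Delta}.
$$
On the set $\{\beta,-1\}$ we can write $\psi(x)=c_0+c_1x$, where $c_0=O(\tau)$ and $c_1=1+O(\tau)$. Put $\eta\eq\tau(1-\tau)c_1^2$ and $c_2\eq\tau(1-\tau)c_0c_1=O(\tau^2)$. The $i$-th factor above is positive, and its natural logarithm is
$$
\ln(1+\eta x_ix_i')+c_2(x_i+x_i')+O(\tau^3).
$$
Summed over $i$, the last two terms give $2c_2\ell\mu\sqrt n+O(N\tau^3)=O(\ell/\sqrt n)$. So $\Psi(\eta)\le e^{O(\ell/\sqrt n)}$. Finally, $\eta\ge B/\sqrt n$ for large $n$, and $\Psi$ is nondecreasing on $[0,\infty)$.
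\end{proof}

The function $\Psi$ also controls interactions of more than two columns.

\begin{lemma}\label{multi}
For $i\in[N]$ let $h_i=\sum_Rc_{i,R}\prod_{r\in R}x_i^{r}$, where $R$ runs over the subsets of $[s]$ of size at least $2$, and the coefficients are complex numbers with $|c_{i,R}|\le\sigma\le2^{-s}$. Then
$$
\Bigl|\E\prod_i(1+h_i)\Bigr|\le\Psi(2^s\sigma)^{s/2}.
$$
\end{lemma}

\begin{proof}
Expand the product, and let $S_R$ be the set of indices $i$ at which the term $R$ is chosen. By independence of the columns, the left-hand side is at most
\begin{equation}\label{exp}
\sum_{(S_R)}\sigma^{\sum_R|S_R|}\prod_{r=1}^s\Bigl|m\Bigl(\bigcup_{R\ni r}S_R\Bigr)\Bigr|,
\end{equation}
where the sets $S_R$ are pairwise disjoint.

Let $b(R)$ be the second smallest element of $R$. Call $R$ \emph{active} for $r$ if $r\in R$ and $r\le b(R)$. Each $R$ is active for exactly two values of $r$. Define
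$$
f_r\eq\Bigl|m\Bigl(\bigcup_{R\ni r}S_R\Bigr)\Bigr|\prod_{R\text{ active for }r}\sigma^{|S_R|/2}
$$
if the sets $S_R$ with $R\ni r$ are pairwise disjoint, and $f_r\eq0$ otherwise. Then \eqref{exp} is at most the sum of $f_1\cdots f_s$ over all families $(S_R)$.

Sum out the variables $S_R$ one at a time, in order of decreasing $b(R)$. At each step apply the Cauchy--Schwarz inequality to the two factors for which $R$ is active, and replace each other factor by its maximum over $S_R$. Among the variables on which $f_r$ depends, the active ones are all treated before the others. So $f_r$ is finally replaced by the maximum, over its inactive variables, of its Euclidean norm in the active variables.

Fix the inactive variables of $f_r$, and let $U$ be their union. A set $S$ can be distributed among the active variables in at most $2^{s|S|}$ ways. With $\eta=2^s\sigma\le1$, the squared norm is therefore at most
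\begin{align*}
\sum_{S\cap U=\emptyset}\eta^{|S|}m(S\cup U)^2
&=\E\prod_{i\in U}x_ix_i'\prod_{i\notin U}(1+\eta x_ix_i')\\
&\le\E\prod_{i\notin U}(1+\eta x_ix_i')
=\sum_{S\cap U=\emptyset}\eta^{|S|}m(S)^2\le\Psi(\eta).
\end{align*}
The first inequality holds because $|x_ix_i'|\le1$ and the remaining factors are nonnegative.
\end{proof}

\begin{lemma}\label{lap}
Assume \eqref{hyp}. For fixed $B>0$, large $n$, and all complex $\theta_1,\dots,\theta_\ell$ with $|\theta_j|\le B$,
$$
\Bigl|\E\prod_{j=1}^\ell\exp\bigl(\theta_j(Z_j-s\mu)-v\theta_j^2/2\bigr)\Bigr|\le e^{O(\ell/\sqrt n)}.
$$
\end{lemma}

\begin{proof}
We first derive an exact identity for one coordinate, and drop the index $i$. Let $\E_0$ be the expectation under which $x^1,\dots,x^s$ are independent, each equal to $-1$ with probability $p$ and to $\beta$ with probability $u$. They have mean $0$ and variance $\beta$, and the products $\prod_{r\in R}x^r$, $R\subset[s]$, form an orthogonal basis. Put $\Sigma\eq x^1+\dots+x^s$. By \eqref{chi},
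$$
\E_0\chi=0,\qquad \E_0(x^r\chi)=\beta,\qquad \E_0(\chi-\Sigma)^2=1-s\beta=v .
$$
The analytic function $(\zeta,\alpha)\mapsto\E_0(x^1e^{\zeta\chi-\alpha\Sigma})$ vanishes at the origin, where its partial derivatives are $\beta$ and $-\beta$. By the implicit function theorem, for small complex $\zeta$ it vanishes at some $\alpha(\zeta)=\zeta+O(|\zeta|^2)$. By symmetry, the expansion of $e^{\zeta\chi-\alpha(\zeta)\Sigma}$ in the above basis has no terms with $|R|=1$. Its constant term is $\kappa(\zeta)=1+v\zeta^2/2+O(|\zeta|^3)$. Hence
$$
e^{\zeta\chi}=\kappa(\zeta)\,e^{\alpha(\zeta)\Sigma}\,(1+h),
$$
where $h$ has the form required in Lemma~\ref{multi}, with coefficients $O(|\zeta|)$.

Multiply these identities over the $j$-th layer, with $\zeta=\theta_j/\sqrt n$. The sum of $\Sigma$ over the layer is the constant $s\mu\sqrt n$. So $e^{\theta_jZ_j}$ equals the product of the $1+h_i$ over the layer, times the \emph{non-random} factor
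$$
\kappa(\zeta)^ne^{\alpha(\zeta)s\mu\sqrt n}=\exp\bigl(v\theta_j^2/2+\theta_js\mu+O(n^{-1/2})\bigr).
$$
Now multiply over $j$, apply Lemma~\ref{multi} with $\sigma=O(n^{-1/2})$, and then Lemma~\ref{pair}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Fix $\delta\in(0,1/4)$, and let $I\eq[(1-2\delta)v^{-1/2},\,(1-\delta)v^{-1/2}]$. Let $\xi$ be a standard normal variable conditioned on $|\xi|\le A$, where $A=A(s,\delta)$ is chosen below. For complex $z$ and real $Z$ put
$$
\varphi_z(Z)\eq\E_\xi\exp\bigl(\mathrm{i}z\xi(Z-s\mu)+vz^2\xi^2/2\bigr),\qquad
\Phi(z)\eq\E\prod_{j=1}^\ell\varphi_z(Z_j).
$$
The function $\Phi$ is entire, and $\Phi(0)=1$. Apply Lemma~\ref{lap} with $\theta_j=\mathrm{i}z\xi_j$ and average over independent copies $\xi_j$ of $\xi$. This gives
\begin{equation}\label{disc}
|\Phi(z)|\le e^{O(\ell/\sqrt n)}\qquad\text{for }|z|\le2v^{-1/2}.
\end{equation}

Now let $z\in I$. As $A\to\infty$, the function $\varphi_z(Z)$ converges to
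$$
\varphi^*_z(Z)\eq(1-vz^2)^{-1/2}\exp\Bigl(-\frac{z^2(Z-s\mu)^2}{2(1-vz^2)}\Bigr).
$$
The convergence is uniform in $z\in I$, $Z$ and $\mu$, because the integrand is bounded in modulus by $\exp((1-\delta)^2\xi^2/2)$. The function $\varphi^*_z$ has integral $\sqrt{2\pi}/z$ over the real line and total variation $O(1)$.

Let $\E_U$ be the expectation when $y$ is uniform on $\{0,1\}^N$. The standard normal density is at most $1/\sqrt{2\pi}$, so the Berry--Esseen theorem gives $\E_U\varphi^*_z(Z_j)\le1/z+O(n^{-1/2})$. We can therefore fix $A$ so that $\E_U|\varphi_z(Z_j)|\le\sqrt v/(1-3\delta)$ for all $z\in I$ and all large $n$. Under the uniform distribution the layers are independent, and the true distribution of $y$ is at most $K$ times the uniform one. Hence
\begin{equation}\label{slit}
|\Phi(z)|\le K\Bigl(\frac{\sqrt v}{1-3\delta}\Bigr)^{\ell}\qquad\text{for }z\in I.
\end{equation}

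Consider the disc $|z|<2v^{-1/2}$ with the segment $I$ removed. Let $\omega\in(0,1)$ be the harmonic measure of $I$ at the point $0$ in this domain. It depends only on $\delta$. The two-constants theorem \cite[Sec.~4.3]{Ran} states that
$$
\ln|\Phi(0)|\le\omega\max_{z\in I}\ln|\Phi(z)|+(1-\omega)\max_{|z|=2v^{-1/2}}\ln|\Phi(z)|.
$$
The left-hand side is $0$. Substituting \eqref{disc} and \eqref{slit}, we obtain
$$
\log K\ge\ell\bigl(\gamma_s+\log(1-3\delta)-O(n^{-1/2})\bigr).
$$
Taking $\delta$ small and then $n_0$ large proves the bound on $K$. The bound on the number of tests follows from Lemma~\ref{count}.

For the last assertion take the $n_0$ that corresponds to $\varepsilon=\gamma_s/2$, and let $n<n_0$. In every layer some outcome is impossible: the zero word if $w>0$, and any other word if $w=0$. Thus $K\ge(1-2^{-n_0})^{-\ell}$. \qed

\section{Searching of $s$ defects at the optimal cost}\label{Up}

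Let $D_n$ consist of all binary words of length $n$ and weight $w=\lfloor pn\rfloor$. The next lemma refines the comparison with independent bits used in \cite[Lemma~7]{V20}.

\begin{lemma}\label{full}
$K(D_n)\le2^{\gamma_s}+o(1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Take $s$ words with independent Bernoulli$(p)$ entries, and let $W$ be the event that all of them have weight $w$. Their disjunction $y$ is uniform, so Bayes' formula gives
$$
K(D_n)=\max_y\frac{\Pr\{W\mid y\}}{\Pr\{W\}},\qquad \Pr\{W\}=(1+o(1))(2\pi npu)^{-s/2}.
$$
Given $y$ of weight $k$, the vector of the $s$ weights is a sum of $k$ independent copies of a vector with support $\{0,1\}^s\setminus\{0\}$. This vector has mean $2p$ in each coordinate. Its covariance matrix $C$ has diagonal entries $2pu-2p^2$ and off-diagonal entries $-2p^2$, so $\det C=(2pu)^sv$.

If $k<n/2-n^{2/3}$, then $\Pr\{W\mid y\}\le e^{-\Omega(n^{1/3})}$ by Hoeffding's inequality. Otherwise we use the local limit theorem \cite[\S22]{BR}, which applies because the differences of points of the support generate $\mathbb Z^s$. It bounds the probability of every value of the sum by
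$$
(1+o(1))(2\pi k)^{-s/2}(\det C)^{-1/2}\le(1+o(1))(2\pi npu)^{-s/2}v^{-1/2}.
$$
Dividing by $\Pr\{W\}$ proves the lemma.
\end{proof}

\begin{theorem}\label{T2}
Let $s\ge2$ and $0<\varepsilon\le1$, let $n$ be large in terms of $s$ and $\varepsilon$, and put $q=|D_n|$. For every $\ell\ge1$ and $t=q^\ell$, there is a strategy for at most $s$ defects with first stage $D_n^\ell$ that uses at most $s\log t+(\gamma_s+\varepsilon)\ell+2s^3$ tests. It has $O(s^4\varepsilon^{-1}\log q)$ stages, a number independent of $\ell$.
\end{theorem}

\begin{proof}
Suppose that the set of defects is known to lie in a family $\mathcal F$ of nonempty sets of size at most $s$. Then it can be found with at most $\log|\mathcal F|+2s$ adaptive tests. Indeed, give $\mathcal F$ the uniform distribution and find the defects in increasing order, using the value $\infty$ when none is left. Comparing the next defect with a threshold is a test of an interval. The Gilbert--Moore code \cite{GM} identifies a value of conditional probability $P$ with at most $\log(1/P)+2$ comparisons. At most $s$ such searches are made, and their conditional probabilities multiply to $1/|\mathcal F|$.

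\textbf{First stage:} Use $D_n^\ell$. A zero outcome means that there are no defects.

\textbf{Middle stages:} Put $b\eq\lceil4s^3/\varepsilon\rceil$, and divide the layers into $\lceil\ell/b\rceil$ segments of at most $b$ layers. In a segment of $b'$ layers, at most $(K(D_n)q^s2^{-n})^{b'}$ sets of $q$-ary subwords agree with the outcome. Find the set of subwords of the defects by the above search, in all segments in parallel. This takes at most $sb\log q+2s$ stages.

\textbf{Final stages:} We match up the subwords by repeated splitting, as in \cite{DVPS2}. Keep disjoint groups of elements that contain all defects, with at least one defect in each group. Start with one group. For every group, segment and subword found in that segment, test the elements of the group that have this subword. If each group shows one subword in each segment, all defects are known. Otherwise replace some group by its two or more positive parts in one segment, and repeat. There are never more than $s$ groups. So at most $s$ stages are needed, each with at most $s^2$ tests per segment.

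The total number of tests is at most
$$
n\ell+\ell\log\bigl(K(D_n)q^s2^{-n}\bigr)+(2s+s^3)\lceil\ell/b\rceil
\le s\log t+\ell\log K(D_n)+\varepsilon\ell/2+2s^3 .
$$
It remains to apply Lemma~\ref{full}.
\end{proof}

We can now evaluate the strategy of \cite{DVPS} itself. Its first stage is $D^\ell$, where $D$ consists of $q$ distinct words of length $n$ and weight $w$. If $t<q^\ell$, we keep $t$ of the columns. When there are two defects, its second stage tests $q$ disjoint colour classes. If the layers of the first outcome have weights $k_1,\dots,k_\ell$, the last two stages use at most $\lceil\log\prod_j\binom{k_j}w\rceil$ and $\lceil\log\prod_j\binom w{2w-k_j}\rceil$ tests.

\begin{corollary}\label{C1}
With the best choice of $D$ and $\ell$, this four-stage strategy for two defects uses $2\log t+(\gamma_2+o(1))\log t/\log\log t$ tests as $t\to\infty$.
\end{corollary}

\begin{proof}
For the upper bound take $D=D_n$, with $n$ maximal subject to $q\le\log t/(\log\log t)^2$, and take $\ell=\lceil\log t/\log q\rceil$. Then $\log q=(1+o(1))\log\log t$. The product $\binom{k_j}w\binom w{2w-k_j}$ counts the ordered pairs of words of $D_n$ with a given disjunction, so it is at most $K(D_n)q^22^{-n}$. The number of tests is thus at most $2\ell\log q+\ell\log K(D_n)+q+2$, and Lemma~\ref{full} applies.

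For the lower bound let $X$ be the first stage. The outcome of a single defect is produced by only one ordered pair, so the most likely outcome comes from two defects. The $q$ tests of the second stage are then performed, and they have at most $q^2$ outcomes. As in Lemma~\ref{count}, the number of tests is at least
$$
2\log t-1+\log K(X)+q-2\log q .
$$
This suffices if $q\ge\log t$. Otherwise $\ell\ge\log t/\log\log t$, and Theorem~\ref{T1} gives the claim for $n\ge n_0$. If $n<n_0$, then $\ell\ge(\log t)/n_0$, and the last assertion of Theorem~\ref{T1} gives $\log K(X)=\Omega(\log t)$.
\end{proof}

\section{Two-stage searching of 2 defects}\label{Two}

In this section $s=2$ and $p=1-1/\sqrt2$. A strategy is \emph{computable} in a given time if deterministic algorithms can do each of the following in that time: compute the column of a given element at a given stage from the earlier outcomes, and recover the defects from all the outcomes.

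\begin{theorem}\label{T3}
There is an absolute constant $c\in(0,1)$ such that the following holds for every $\varepsilon>0$, all $q\ge q_0(\varepsilon)$, all $\ell\ge1$ and $t=q^\ell$.
\begin{enumerate}
\item[(a)] For some constant-weight code $D$ of size $q$, there is a two-stage strategy for at most two defects with first stage $D^\ell$ and at most $\lceil2\log t-1+(\gamma_2+\varepsilon)\ell\rceil$ tests.
\item[(b)] For some code $D$ of size $q$, with no restriction on the weights, there is such a strategy with at most $\lceil2\log t-1+q^{-c}\ell\rceil$ tests. It is computable in time polynomial in $q$ and $\ell$.
\item[(c)] For every code $D$ of size $q$ and positive length, every strategy for at most two defects with first stage $D^\ell$ uses at least $2\log t-1+q^{-2}\ell$ tests.
\end{enumerate}
\end{theorem}

For an inner code and a word $y\in\{0,1\}^n$, let $G_y$ be the graph in which two different symbols are adjacent if the disjunction of their codewords is $y$. Vorobyev \cite{V19,V20} used random codes to make such graphs sparse. We use the same idea, but need $G_y$ to be almost a matching, with a precise bound on its size.

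\begin{lemma}\label{inner}
Let $q$ be large and $n=\lceil(\log q)/0.51\rceil$. Let $a,b$ be independent words with a distribution $\nu$ on $\{0,1\}^n$. Suppose that
$$
P\eq\max_y\Pr\{a\vee b=y\}\le3\cdot2^{-n},\qquad
\Pr\{a_0\vee b=y\}\le\rho\eq2^{-0.57n}
$$
for all $y$ and all $a_0$ in the support of $\nu$. Then this support contains a code $D$ of size $q$ such that
\begin{enumerate}
\item no codeword covers another;
\item every $G_y$ has at most $(1+O(2^{-0.005n}))Pq^2/2$ edges;
\item in every $G_y$, the components with at least three vertices contain fewer than $L\eq200$ vertices in total.
\end{enumerate}
If the values of $\nu$ are multiples of $2^{-3n}$, then $D$ can be found from $\nu$ in time $q^{O(1)}$.
\end{lemma}

\begin{proof}
Draw $Q\eq q+\lceil2^{-0.05n}q\rceil$ words from $\nu$ so that any $800$ of them are independent, and form the graphs $G_y$ on $[Q]$. Note that $2^{-n}\le P\le\rho$, $Q^2P=\Theta(2^{0.02n})$ and $Q\rho=O(2^{-0.06n})$.

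A fixed tree on $k$ vertices, $2\le k\le800$, lies in $G_y$ with probability at most $P\rho^{k-2}$, as one sees by exposing its vertices one at a time. For $k\ge3$ the expected number of copies is
$$
O\bigl(Q^2P(Q\rho)^{k-2}\bigr)=O(2^{-0.01kn}).
$$
If property 3 fails for $y$, then $G_y$ contains a forest on $200$, $201$ or $202$ vertices in which every tree has at least three vertices. This has probability $O(2^{-2n})$.

Let $I_e$ be the indicator of the edge $e$ in $G_y$, and let $P_y\le P$ be its mean. Expand $\E\bigl(\sum_e(I_e-P_y)\bigr)^{400}$. A term vanishes if one of its $400$ edges is disjoint from all the others. In each remaining term the edges form at most $200$ components. Choose a spanning tree in each component. Bound the modulus of one factor for each tree edge by $I_e+P$, and that of every other factor by $1$. A tree on $k$ vertices contributes at most $2P(2\rho)^{k-2}$, which becomes $O(Q^2P)$ after summing over the choices of its vertices. The number of possible shapes is bounded, so the moment is $O((Q^2P)^{200})=O(2^{4n})$. Hence $G_y$ has more than $Q^2P/2+2^{0.015n}$ edges with probability $O(2^{-2n})$.

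The expected number of words covered by another word of the sample is at most $Q^2\rho=o(Q-q)$. By Markov's inequality and a union bound over $y$, with probability $1-o(1)$ there are at most $Q-q$ such words and none of the above failures occurs. Delete the covered words, and then further words until $q$ remain.

For the last assertion we use the standard derandomization by limited independence (see \cite{ABI}). Evaluate a random polynomial of degree less than $800$ over the field of order $2^{3n}$ at $Q$ distinct points, and map field elements to words according to $\nu$. There are $q^{O(1)}$ polynomials, and each can be checked in time $q^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For (a), let $\nu$ be uniform on $D_n$. By Lemma~\ref{full}, $2^nP\le1+\sqrt2+o(1)$. The equation $a_0\vee b=y$ has at most $2^{|a_0|}$ solutions $b$, where $|a_0|$ is the weight of $a_0$. Since $2^w/\binom nw\le2^{-0.579n}$ for large $n$, Lemma~\ref{inner} applies.

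For (b), take independent Bernoulli$(p)$ bits, conditioned on the weight lying between $0.29n$ and $0.296n$. Round the probabilities of these words to multiples of $2^{-3n}$, keeping their sum equal to $1$. Each of them is at least $p^n\ge2^{-2n}$, so it changes by a factor $1+O(2^{-n})$. The condition on the weight has probability $1-2^{-\Omega(n)}$, and therefore $2^nP\le1+2^{-\Omega(n)}$. Moreover, for large $n$,
$$
\Pr\{a_0\vee b=y\}\le2^{0.296n}\cdot2\cdot2^{-n/2}(\sqrt2-1)^{0.29n}\le2^{-0.57n}.
$$
In both cases let $D$ be the code given by Lemma~\ref{inner}, and let $M$ be the largest number of edges of a graph $G_y$.

\textbf{First stage:} Use $D^\ell$, and let $y_1,\dots,y_\ell$ be the outcomes of the layers. By property 1 the codewords are nonzero, so a zero outcome means that there are no defects. Suppose that there are some. If $y_j$ is a codeword, then by property 1 all defects have the corresponding symbol in layer $j$. Let $J$ be the set of the other layers. If $J$ is empty, there is one defect and it is known. Otherwise there are two defects, and for each $j\in J$ their symbols form an edge of $G_{y_j}$.

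\textbf{Second stage:} For $j\in J$, call each isolated edge of $G_{y_j}$ a \emph{regular block}. Call the union of the components with at least three vertices the \emph{exceptional block}. A \emph{box} is a choice of one block for each $j\in J$. An element belongs to the box if its symbols lie in the chosen blocks and agree with the known symbols outside $J$. Different boxes have no common elements, and both defects belong to the same box.

We first describe a code that finds the defects when their box is known. Choose a reference layer $j_0\in J$ in which the block is regular, or any layer of $J$ if there is none. Order the two symbols of each regular block.
\begin{itemize}
\item For each $j\ne j_0$ with a regular block, test the elements whose symbols in layers $j$ and $j_0$ are both first or both second. The two defects are both in this set or both outside it.
\item For each $j$ with an exceptional block, including $j_0$ if necessary, and for each pair of symbols from the blocks in layers $j_0$ and $j$, test the elements that have this pair of symbols.
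\end{itemize}
The defects have different symbols in layer $j_0$. These two symbols are known if the block is regular, and are revealed by the tests otherwise. The tests also show which symbol accompanies each of them in every other layer of $J$. So both defects are determined. If the box has $e$ exceptional blocks, we pad this \emph{local code} with zeros to length $d\eq|J|-1+L^2e$.

Now we combine the local codes, as in the proof of Kraft's inequality. Order the boxes by decreasing $d$, and lexicographically for equal $d$. Let the \emph{offset} $F$ of a box be the sum of the numbers $2^d$ over the preceding boxes. It is divisible by the number $2^d$ of the box itself. An element of the box receives as its column the binary expansion of $F$ plus its local codeword, read as an integer. Elements that lie in no box receive the zero column.

The two defects share the offset. So the outcome is $F$ plus the disjunction of their local codewords. It lies in $[F,F+2^d)$, and hence identifies first the box and then the defects. Since
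$$
\sum_{\text{boxes}}2^d\le\tfrac12\bigl(2M+2^{L^2+1}\bigr)^\ell,\qquad
2M+2^{L^2+1}\le\bigl(1+O(2^{-0.005n})\bigr)Pq^2,
$$
the two stages together use at most
$$
\bigl\lceil2\log t-1+\ell\log(2^nP)+O(\ell\,2^{-0.005n})\bigr\rceil
$$
tests. This gives the bounds in (a) and (b).

In case (b) the code $D$ and all graphs $G_y$ can be tabulated in time $q^{O(1)}$. The number of boxes with given initial blocks and a given $e$ is a coefficient of a product of at most $\ell$ linear polynomials. So offsets can be computed, and a box can be recovered from the outcome layer by layer, in time polynomial in $q$ and $\ell$.

For (c), suppose that the first row of $D$ has $k$ zeros. This test is negative with probability $k^2/q^2$. Since $|2k^2-q^2|\ge1$, one of its two outcomes has probability at least $(1+q^{-2})/2$. Therefore $K(D)\ge1+q^{-2}$ and $\log K(D^\ell)\ge q^{-2}\ell$. Lemma~\ref{count} completes the proof.
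\end{proof}

\begin{corollary}\label{C2}
For all large $t$, at most two defects can be found in two stages with $\lceil2\log t-1+O(1/\log t)\rceil$ tests, by a strategy computable in time polynomial in $\log t$. This exceeds the counting bound by at most one test.
\end{corollary}

\begin{proof}
Put $\ell\eq\lfloor c\log t/(2\log\log t)\rfloor$ and $q\eq\lceil t^{1/\ell}\rceil$. Then $(\log t)^{2/c}\le q\le(\log t)^{O(1)}$ and $\ell\log q\le\log t+O(\ell/q)$. Add $q^\ell-t$ non-defective elements and apply Theorem~\ref{T3}(b). The last assertion follows from $1+t+\binom t2\ge t^2/2$.
\end{proof}

By \cite{CS}, the number of stages in Corollary~\ref{C2} cannot be reduced. By Theorem~\ref{T3}(c), an alphabet of size $(\log t)^{\Omega(1)}$ is needed for a first stage $D^\ell$ to come within $O(1)$ tests of the counting bound. With a constant-weight inner code and any outer code of $t$ distinct words, Theorem~\ref{T1} forces $\ell=O(1)$, and hence an alphabet of size $t^{\Omega(1)}$.

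\end{document}
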